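# How Stability Limits Invertible Neural Networks That Are Accurate in Both Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can one invertible network be an optimal forward model and, once inverted, a Bayes-optimal reconstruction method? Heilenkötter recently proposed regularization terms that balance these two goals. We determine how good such a balance can be. If the inverse network is $L$-Lipschitz and the forward operator is injective on $\mathbb R^n$, the two excess errors sum to at least a constant times $L^{-2(n-1)/(n+1)}$, for every prior with a positive continuous density. For $n\ge3$ and a broad class of priors, we construct diffeomorphisms that attain this rate up to a logarithmic factor. For non-injective operators the rate is $L^{-2}$, and for denoising we prove a sharp worst-case bound with dimension-independent constants. The constructions hide a small mark in the forward pass. They also show that a nearly exact forward model can conceal an unrelated reconstruction method.

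## Introduction

An invertible network for an inverse problem offers two things at once: a model of the measurement process, and a reconstruction method obtained by running that model backwards. In the presence of noise, the two roles have different targets. The best forward model is the true operator. The best reconstruction is the posterior mean, which is not the inverse of that operator.

Approximation training and reconstruction training each optimize one direction at the expense of the other [2, 3]. Heilenkötter [1] asks how both can be learned together. That paper adds a log-determinant or a divergence term to the approximation loss, relates the results to Bayesian point estimators, and reports small errors in both directions [1, Figure 4]. It leaves open how much of the remaining error is unavoidable.

We answer this question independently of the loss and the architecture. In one dimension, a fixed amount of error is unavoidable. In every higher dimension, and under a regularity assumption on the prior, both errors can approach their individual optima simultaneously. What limits the improvement is the stability of the reconstruction, and the limit has a topological cause: an invertible network maps connected sets to connected sets.

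### Paper Structure and Key Contributions

Section 1 defines $\mathcal E(L)$, the smallest sum of the two excess errors among models with an $L$-Lipschitz inverse. After preliminaries and related work, Section 4 proves the following bounds for large $L$, up to constant factors. The lower bounds hold for all priors in our setting, and the upper bounds for the regular priors defined in Section 1.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $A$ injective, $n\ge3$ | $L^{-2(n-1)/(n+1)}$ | $L^{-2(n-1)/(n+1)}\log^6L$ |
| $A$ injective, $n=2$ | $L^{-2/3}$ | $L^{-1/3}\log^4L$ |
| Rotation-invariant denoising, $n=2$ | $L^{-2/3}$ | $L^{-2/3}$ |
| $A$ injective, $n=1$ | $1$ | $1$ |
| $A$ not injective | $L^{-2}$ | $L^{-2}$ |

The exponent is thus determined except for general planar problems. We also show that, for high-dimensional denoising at noise level $\delta$ and moderate $L$, the worst-case order is $n\delta^2/L^2$. Section 5 compares these results with the training strategies of [1] in a closed-form example.

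## 1 Problem Setting and Assumptions

As in [1], we observe
$$y^\delta=Ax+\eta,\qquad \eta\sim\mathcal N(0,\delta^2I),\qquad z^\delta=A^*y^\delta,$$
where $A\neq0$ is linear, $\delta>0$, and $x\in\mathbb R^n$ is independent of $\eta$. The prior has a positive continuous density $p_X$ and a finite second moment. We write $m(z^\delta)=\mathbb E(x\mid z^\delta)$ for the posterior mean.

A *model* is a homeomorphism $\varphi:\mathbb R^n\to\mathbb R^n$, and $\psi=\varphi^{-1}$ is its reconstruction map. This includes every continuous invertible network on $\mathbb R^n$. Like the theory in [1], our analysis concerns function classes in the large-data limit. Except in Proposition 1, the models we construct are $C^\infty$-diffeomorphisms and hence belong to the class used there.

We call the prior *regular* if $\mathbb Ee^{\alpha\|x\|}<\infty$ for some $\alpha>0$ and, for some $K\ge1$ and all data,
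$$K^{-1}I\preceq\delta^{-2}\operatorname{Cov}(x\mid z^\delta)\preceq KI.\tag{1}$$

Two families of examples show that regular priors can be multimodal.

- Finite Gaussian mixtures with a common covariance are regular. The differences between the posterior component means do not depend on the data.
- Densities proportional to $e^{-V-b}$ with $cI\preceq\nabla^2V\preceq CI$ and bounded continuous $b$ are regular. For $b=0$ this follows from the Brascamp–Lieb and Cramér–Rao inequalities, and a bounded $b$ changes variances by a bounded factor.

Unless stated otherwise, positive constants $c,C$ may depend on $n$, $A$, $\delta$ and the prior. They never depend on $L$ or on the scales $h,r$ used below.

## 2 Preliminaries

### 2.1 Errors in Both Directions

The forward error $\mathbb E\|\varphi(x)-z^\delta\|^2$ is minimized over all maps by $A^*A$. The reconstruction error $\mathbb E\|\psi(z^\delta)-x\|^2$ is minimized by $m$. By orthogonality, the excess errors over these minima are
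$$F(\varphi)=\mathbb E\|\varphi(x)-A^*Ax\|^2,\qquad R(\varphi)=\mathbb E\|\psi(z^\delta)-m(z^\delta)\|^2 .$$
Following [2, 4], we measure stability by the Lipschitz constant of $\psi$. Our object of study is
$$\mathcal E(L)=\inf\{F(\varphi)+R(\varphi):\operatorname{Lip}(\psi)\le L\},\qquad L\ge1 .$$

### 2.2 Reduction to Denoising

**Lemma 1.** *Let $k=\operatorname{rank}A$. After linear changes of variables, we may assume that $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{n-k}$, that the forward target is $(x_1,0)$, and that the data are $(y,0)$ with*
$$y=x_1+\eta,\qquad\eta\sim\mathcal N(0,I_k).$$
*These changes preserve regularity and alter $F$, $R$ and $\operatorname{Lip}(\psi)$ by bounded factors. In the new variables, $m$ is smooth and $\mathrm Dm(y)=\operatorname{Cov}(x,x_1\mid y)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker A$ and set $N=\delta^{-1}(A^*A)^{1/2}+\Pi$. Replace $x$ by $Nx$, $z^\delta$ by $\delta^{-2}N^{-1}z^\delta$, and $\varphi$ by $\delta^{-2}N^{-1}\circ\varphi\circ N^{-1}$. Both the new forward target and the new noise covariance equal $I-\Pi$. The posterior is proportional to $p_X(x)\exp(\langle x_1,y\rangle-\|x_1\|^2/2)$, and differentiation under the integral gives the formula for $\mathrm Dm$. ∎

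For injective $A$ we can therefore take $A=\mathrm{Id}$ and $\delta=1$. Tweedie's formula [15] then reads $m=\mathrm{Id}+\nabla\log p_Y$, where $p_Y$ is the density of $y$, and (1) becomes $K^{-1}I\preceq\mathrm Dm\preceq KI$.

## 3 Related Work

The closest works are [1–4]. They analyze particular losses and prove convergence as the noise vanishes. We fix the noise level and optimize over all invertible models. Training in both directions is used by Ardizzone et al. [5], and unstable inverses are studied by Behrmann et al. [6]. Jin, Zhou and Zou [7] approximate a bi-Lipschitz map together with its own inverse, whereas our two targets are not inverse to each other. A Lipschitz-dependent trade-off for a different pair of errors, generation and round-trip error, appears in [8]. We know of no earlier bounds on the rate of $\mathcal E(L)$.

Several ideas in our constructions have precedents. Chu, Zhmoginov and Sandler [9] observed that cycle-consistent networks hide information in small perturbations. Marking a signal by moving it towards a shifted lattice is the principle of quantization index modulation [10]. The flexibility of diffeomorphisms in $L^p$ for $n\ge2$ is known from Brenier and Gangbo [11], and thin "tentacles" are a familiar device for constructing homeomorphisms [12]. The class-by-class perturbation in Lemma 3 follows a scheme from quantitative transversality [13].

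Our lower bound adapts the counting argument behind the scaling law for the irrigation problem, in which a measure is approximated by a connected set of given length [14].

## 4 Theoretical Results

### 4.1 A Lower Bound from Connectedness

Consider a small ball $B$ that the posterior mean moves away from itself. An accurate forward model must spread $\varphi(B)$ finely through $B$. On $\varphi(B)$, however, the reconstruction returns to $B$ and is therefore wrong. By stability it is also wrong nearby, and by connectedness this neighborhood contains long tubes.

**Theorem 1.** *Let $A$ be injective. There are $c,F_0>0$ such that every model with $\operatorname{Lip}(\psi)\le L$, $L\geq 1$, and $F\le F_0$ satisfies*
$$R\ge c\,(1+L^2F)^{-(n-1)/2}.\tag{2}$$
*Consequently, $\mathcal E(L)\ge c\,L^{-2(n-1)/(n+1)}$.*

*Proof.* We use Lemma 1. Since $p_Y$ is not constant, there is a point $x_0$ with $m(x_0)\ne x_0$. Choose $\rho,a>0$ such that on $B=B(x_0,\rho)$ we have
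$$\|m(\cdot)-x_0\|\ge3\rho,\qquad p_X\ge a,\qquad p_Y\ge a.$$
Choose $h_0\in(0,\rho]$ and $c_0>0$ such that, for every $h\le h_0$, the ball $B$ contains $M\ge\max(4,c_0h^{-n})$ disjoint open balls $B(x_i,4h)$. Let $\omega_n$ be the volume of the unit ball.

Set $\Gamma=\varphi(B)$ and call an index $i$ *hit* if $\Gamma$ meets $B(x_i,2h)$. If $i$ is not hit, then $\|\varphi(x)-x\|\ge h$ on $B(x_i,h)$. So if at least half of the indices are not hit, then $F\ge c_1h^2$ with $c_1=ac_0\omega_n/2$. Now put
$$F_0=\frac{c_1h_0^2}{2},\qquad r=\frac{h_0}{L},\qquad h=\max\Big(r,\sqrt{2F/c_1}\Big)\le h_0 .$$
Then $F<c_1h^2$, so more than $M/2\ge2$ indices are hit.

Fix a hit index $i$. The connected set $\Gamma$ meets $B(x_i,2h)$. Since another index is hit, $\Gamma$ also leaves $B(x_i,4h)$. It therefore contains a point at distance $2h+2jr$ from $x_i$ for each integer $0\le j\le h/(2r)$. The open balls of radius $r$ around these points are disjoint and lie in $B(x_i,4h)$.

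Every $y$ in one of these small balls lies in $B$ and within distance $r$ of $\Gamma$. Hence $\|\psi(y)-x_0\|\le\rho+Lr\le2\rho$, which gives $\|\psi(y)-m(y)\|\ge\rho$. Summing over the small balls,
$$R\ge a\rho^2\cdot\frac M2\cdot\frac h{2r}\cdot\omega_nr^n\ge c\,(r/h)^{n-1}.$$
As $(h/r)^2\le C(1+L^2F)$, this proves (2).

Finally, let $E=F+R$. Either $E\ge F_0$, or (2) gives $E(1+L^2E)^{(n-1)/2}\ge c$. In the latter case, $E\ge c$ if $L^2E\le1$, and $E^{(n+1)/2}\ge cL^{-(n-1)}$ otherwise. ∎

For $n=1$ the bound does not depend on $L$, so giving up stability does not help.

### 4.2 A Matching Construction

The proof of Theorem 1 suggests what an optimal model should do. Its forward pass should move almost every signal a short distance $h$, into one of many thin tubes of radius $r$. Noisy data rarely land in a tube. The inverse can then undo the forward pass inside the tubes and apply a different map $g$ elsewhere. The difficulty is to join these two behaviors in one diffeomorphism with Lipschitz constant about $1/r$.

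The construction does not require $g$ to be the posterior mean.

**Theorem 2.** *Let $n\ge2$, $A=\mathrm{Id}$, $\delta=1$, and $\mathbb Ee^{\alpha\|x\|}<\infty$ for some $\alpha>0$. Let $g:\mathbb R^n\to\mathbb R^n$ be smooth, with $\|\mathrm Dg\|\le K$ and $\langle\mathrm Dg\,v,v\rangle\ge K^{-1}\|v\|^2$ everywhere. There are constants $c_*\in(0,1/8]$ and $C$, which may also depend on $g$, with the following property.*

*For $0<h\le1$, $0<r\le c_*h$ and $\ell=\log(1/r)$, there is a smooth diffeomorphism $\varphi$ such that*
$$F(\varphi)\le Ch^2,\qquad \mathbb E\|\psi(y)-g(y)\|^2\le Ch^2+C\ell^{\,n+2}(r/h)^{n-1},$$
*and*
$$\operatorname{Lip}(\psi)\le\begin{cases}C\ell^2/r,&n\ge3,\\ C\ell^2/r^2,&n=2.\end{cases}$$

We write points as $(u,t)\in\mathbb R^{n-1}\times\mathbb R$. The axes of the tubes are the lines $\Lambda=h\mathbb Z^{n-1}\times\mathbb R$, and $d(u)=\operatorname{dist}(u,h\mathbb Z^{n-1})$. The first lemma provides a function $\theta$ that detects the tubes and a map $\chi$ that expands their cores to fill almost all of space.

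**Lemma 2.** *Let $0<8r\le h$ and $\gamma>0$, and let $\nu$ be an absolutely continuous probability measure on $\mathbb R^{n-1}$. There are a smooth $\theta:\mathbb R^{n-1}\to[0,1]$ and a smooth diffeomorphism $\chi$ of $\mathbb R^{n-1}$ such that $\theta$ and $\chi-\mathrm{Id}$ are $h\mathbb Z^{n-1}$-periodic and:*

1. *$\theta=0$ where $d\ge2\sqrt n\,r$, and $\|\chi-\mathrm{Id}\|\le\sqrt n\,h$;*
2. *$\|\nabla\theta\|\le C/(r+d)$ and $\|\mathrm D\chi\|\le Ch/(r+d)$, where $C$ depends only on $n$;*
3. *$\nu\big(\chi(\{\theta=1\})\big)\ge1-\gamma$.*

*Proof.* Let $q\ge2$ be an even integer and $\varepsilon\in(0,1/2)$. On the cell $[-h/2,h/2]^{n-1}$, set
$$\theta(u)=\theta_0(\|u\|_q/r),\qquad \chi(u)=f(\|u\|_q)\,u/\|u\|_q .$$
Here $\theta_0$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function $f$ is smooth and linear near $0$, and it satisfies:

- $f(r)=(1-\varepsilon)h/2$, and $f(s)=s$ for $s\ge(1-\varepsilon/2)h/2$;
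- $0<f'\le h/r$ on $[0,2r]$, and $0<f'\le2$ on $[2r,\infty)$.

Both $\theta$ and $\chi-\mathrm{Id}$ vanish near the boundary of the cell, so they extend periodically. The map $\chi$ preserves each cell, and property 1 follows.

The gradient of $\|\cdot\|_q$ has Euclidean norm at most $1$. Thus $\|\nabla\theta\|\le C/r$, and $\|\mathrm D\chi\|\le C(f'(s)+f(s)/s)$ at $s=\|u\|_q$. This gives property 2, uniformly in $q$ and $\varepsilon$.

Finally, $\chi(\{\theta=1\})$ contains the $q$-norm balls of radius $(1-\varepsilon)h/2$ around the lattice points. As $q\to\infty$ and $\varepsilon\to0$, these increase to the complement of the cell boundaries. This gives property 3. ∎

The map $g$ bends the tubes, and a bent tube may cross a straight one. At such a crossing, two derivatives of size $1/r$ would multiply. For $n\ge3$, a small perturbation removes all crossings with a uniform margin.

**Lemma 3.** *Let $n\ge3$, let $G_0$ be a $K'$-bi-Lipschitz map of $\mathbb R^n$, and let $U$ be a bounded set. There is a smooth diffeomorphism $W$ with $\|W-\mathrm{Id}\|\le h/4$ and $\|\mathrm DW-I\|\le1/2$, equal to the identity at distance more than $2\sqrt n\,h$ from $U$, such that*
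$$\operatorname{dist}(W(\xi),\Lambda)\ge\kappa h\qquad\text{for all }\xi\in G_0(\Lambda)\cap U.$$
*The constant $\kappa\in(0,1/4]$ depends only on $n$ and $K'$.*

*Proof.* By scaling, let $h=1$. Let $Q=[-\frac12,\frac12]^n$, and let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $Q$ and supported in $(-1,1)^n$. Split the points $j\in\mathbb Z^n$ with $(j+Q)\cap U\ne\emptyset$ into $2^n$ classes according to $j\bmod2$. Within one class, the functions $\zeta(\cdot-j)$ have disjoint supports. We define
$$W_0=\mathrm{Id},\qquad W_i=W_{i-1}+\sum_{j\text{ in class }i}v_j\,\zeta(\cdot-j),\qquad\|v_j\|\le\varepsilon_i,$$
where $\varepsilon_{i+1}\le\varepsilon_i/2$, and $\varepsilon_1$ satisfies $2\varepsilon_1\le1/4$ and $2\varepsilon_1\|\nabla\zeta\|_\infty\le1/2$. Every $W_i$ then obeys the bounds on $W-\mathrm{Id}$ and $\mathrm DW-I$, and is a diffeomorphism.

To choose $v_j$ at stage $i$, let $Z_j=W_{i-1}\big(G_0(\Lambda)\cap(j+Q)\big)$. The set $G_0^{-1}(j+Q)$ has diameter at most $K'\sqrt n$. So $Z_j$ lies in a Lipschitz image of boundedly many segments of bounded length. For $\varepsilon\le1$, it can be covered by $C/\varepsilon$ balls of radius $\varepsilon$. The same is true of the part of $\Lambda$ within distance $5$ of $Z_j$. Taking differences of centers, the set
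$$\{v:\|v\|\le1,\ \operatorname{dist}(Z_j+v,\Lambda)<4\varepsilon\}$$
is covered by $C\varepsilon^{-2}$ balls of radius $6\varepsilon$. Its volume is at most $C'\varepsilon^{n-2}$, with $C'=C'(n,K')$.

Since $n\ge3$, we can fix the sequence $(\varepsilon_i)$ in advance so that $C'\varepsilon_{i+1}^{n-2}<\omega_n\varepsilon_i^n$. Then some $v_j$ with $\|v_j\|\le\varepsilon_i$ satisfies $\operatorname{dist}(Z_j+v_j,\Lambda)\ge4\varepsilon_{i+1}$. On $j+Q$ we have $W_i=W_{i-1}+v_j$, and all later stages together change $W_i$ by at most $2\varepsilon_{i+1}$. Take $W=W_{2^n}$ and $\kappa=2\varepsilon_{2^n+1}$. ∎

*Proof of Theorem 2.* The inverse map will slide the tube cores to a distant region, apply a version of $g$ that is the identity there, and slide the cores back while expanding them.

**Step 1: Cutting off $g$.** Let $\rho=C_1\ell$. By the exponential moment, we can choose $C_1\ge1$ such that
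$$\mathbb E\big(\|x\|^2\mathbf 1_{\|x\|>\rho}\big)+\mathbb E\big(\|y\|^2\mathbf 1_{\|y\|>\rho}\big)\le Cr^2.\tag{3}$$
Let $\sigma(y)=\sigma_0(\log(\|y\|/\rho))$. Here $\sigma_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,0]$, vanishes for large arguments, and satisfies
$$|\sigma_0'|\le\big(2K(K+1+\|g(0)\|)\big)^{-1}.$$
The map $g_\rho=\mathrm{Id}+\sigma\,(g-\mathrm{Id})$ has derivative
$$\mathrm Dg_\rho=(1-\sigma)I+\sigma\,\mathrm Dg+(g-\mathrm{Id})\nabla\sigma^{T},$$
and the last term has norm at most $1/(2K)$. Thus $g_\rho$ is strongly monotone and is a $2K$-bi-Lipschitz diffeomorphism. It equals $g$ on $B(0,\rho)$ and the identity outside a ball $B'=B(0,C\rho)$.

**Step 2: Separating the tubes.** Let $G_0=g_\rho+\frac h2e_1$. For $n\ge3$, take $W$ from Lemma 3 with $U=G_0(B')$. For $n=2$, take $W=\mathrm{Id}$. The map $G_1=W\circ G_0$ is $4K$-bi-Lipschitz. For some $\tau$ with $\rho\le\tau\le C\rho$, it satisfies
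$$\|G_1(y)-g(y)\|\le h\ \text{ for }\|y\|\le\rho,\qquad G_1(y)=y+\tfrac h2e_1\ \text{ for }\|y\|\ge\tau.$$
For $n\ge3$ we also have
$$\operatorname{dist}(G_1(\Lambda),\Lambda)\ge\kappa h.\tag{4}$$
For points of $\Lambda\cap B'$, this is Lemma 3. The other points of $\Lambda$ are sent by $G_0$ to distance $h/2$ from $\Lambda$, and $W$ moves them by at most $h/4$.

**Step 3: Rejoining the tubes far away.** Choose a smooth $\beta:\mathbb R\to[0,h/2]$ with $\beta=h/2$ on $(-\infty,2\tau]$, $\beta=0$ on $[3\tau,\infty)$, and
$$|\beta'|\le2(\beta+r).\tag{5}$$
This is possible because $\log(\beta+r)$ has to decrease by at most $\ell\le\tau$ over an interval of length $\tau$. Define
$$G(u,t)=G_1\big(u+(\beta(t)-h/2)e_1,\ t\big).$$
This is a $C$-bi-Lipschitz diffeomorphism with $\|G-\mathrm{Id}\|\le C\tau$. It equals $G_1$ for $t\le2\tau$, and $G(u,t)=(u+\beta(t)e_1,t)$ for $t\ge\tau$. In particular, $G$ is the identity for $t\ge3\tau$.

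**Step 4: The model.** Apply Lemma 2 with $\gamma=r^2/\tau^2$ and with $\nu$ the law of the first $n-1$ coordinates of $x$. Set
$$S(u,t)=\big(u,\ t+4\tau\theta(u)\big),\qquad P(u,t)=\big(\chi(u),\ t-4\tau\theta(u)\big),\qquad\psi=P\circ G\circ S.$$
All three factors are smooth diffeomorphisms. Each moves points by at most $C\tau$, so the same holds for $\psi$ and for $\varphi=\psi^{-1}$. Let $\mathcal T=\{(u,t):d(u)\le2\sqrt n\,r\}$ be the union of the tubes.

**Step 5: Forward error.** If $\theta(u)=1$ and $t\ge-\tau$, then $G$ fixes $S(u,t)$, so $\psi(u,t)=(\chi(u),t)$. Hence $\|\varphi(x)-x\|\le\sqrt n\,h$ whenever $x\in\chi(\{\theta=1\})\times[-\tau,\infty)$. By Lemma 2 and (3),
$$F\le nh^2+C\tau^2\big(\gamma+\mathbb P(\|x\|>\rho)\big)\le Ch^2 .$$

**Step 6: Reconstruction error.** Let $\|y\|\le\rho$, and suppose that neither $y$ nor $G(y)$ lies in $\mathcal T$. Then $S(y)=y$ and $G(y)=G_1(y)$, and $P$ moves this point by at most $\sqrt n\,h$. So $\|\psi(y)-g(y)\|\le Ch$.

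The set $\mathcal T\cap B(0,C\tau)$ has volume at most $C\tau^n(r/h)^{n-1}$. Since $G$ is $C$-bi-Lipschitz and $p_Y\le1$, the remaining points with $\|y\|\le\rho$ have probability at most $C\tau^n(r/h)^{n-1}$. Everywhere we have $\|\psi(y)-g(y)\|\le C(\tau+\|y\|)$. Together with (3), this gives
$$\mathbb E\|\psi(y)-g(y)\|^2\le Ch^2+C\tau^{n+2}(r/h)^{n-1}.$$

**Step 7: Stability.** By Lemma 2, $\|\mathrm DS\|$ and $\|\mathrm DP\|$ are at most $C\tau/r$. This settles $n=2$. For $n\ge3$, let $y=(u,t)$ and $s=t+4\tau\theta(u)$, and distinguish three cases.

*(a) $y\notin\mathcal T$.* Then $\mathrm DS(y)=I$, so $\|\mathrm D\psi(y)\|\le C\tau/r$.

*(b) $y\in\mathcal T$ and $s\le2\tau$.* The point $G(S(y))=G_1(u,s)$ lies within $8K\sqrt n\,r$ of $G_1(\Lambda)$. If $c_*$ is small, (4) shows that its distance from $\Lambda$ is at least $\kappa h/2>2\sqrt n\,r$. At this point $\nabla\theta=0$ and $\|\mathrm D\chi\|\le C$, so $\|\mathrm DP\|\le C$. Again $\|\mathrm D\psi(y)\|\le C\tau/r$.

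*(c) $y\in\mathcal T$ and $s>2\tau$.* Near $y$ we have
$$\psi=\big(\chi(v),\ s-4\tau\theta(v)\big),\qquad v=u+\beta(s)e_1 .$$
Here $\|\mathrm Ds\|\le C\tau/r$, and (5) gives $\|\mathrm Dv\|\le C\tau(\beta(s)+r)/r$. Since $0\le\beta\le h/2$, we have $d(v)\ge\beta(s)-2\sqrt n\,r$, and so $\beta(s)+r\le C(r+d(v))$. Lemma 2 now yields
$$\|\mathrm D\psi(y)\|\le\frac{C\tau}{r}+\frac{C\tau}{r+d(v)}\cdot\frac{\tau(\beta(s)+r)}{r}\le\frac{C\tau^2}{r}.$$

As $\tau\le C\ell$, the proof is complete. ∎

Choosing $g=m$ and balancing the two scales gives our main result.

**Corollary 1.** *Let $A$ be injective and the prior regular. For $n\ge3$ and all large $L$,*
$$c\,L^{-\frac{2(n-1)}{n+1}}\le\mathcal E(L)\le C\,L^{-\frac{2(n-1)}{n+1}}\log^6L .$$
*For $n=2$ and all large $L$, we have $\mathcal E(L)\le CL^{-1/3}\log^4L$.*

*Proof.* The lower bound is Theorem 1. By Lemma 1, Theorem 2 applies with $g=m$. Take $r=C_2L^{-1}\log^2L$ for $n\ge3$ and $r=C_2L^{-1/2}\log L$ for $n=2$. Then $\ell\le\log L$, and $\operatorname{Lip}(\psi)\le L$ if $C_2$ is large. Define $h$ by $h^{n+1}=r^{n-1}\log^{n+2}L$. For large $L$ we have $h\le1$ and $r\le c_*h$, and $F+R\le Ch^2$ gives both bounds. ∎

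The construction also matches (2) when the forward error is given priority. For $n\ge3$ and $\frac{n-1}{n+1}\le a<1$, the choice $h=L^{-a}$ yields $F\le CL^{-2a}$ and $R\le CL^{-(1-a)(n-1)}\log^{3n}L$.

**Remark 1.** Under the assumptions of Corollary 1, the sum of the approximation and reconstruction losses has no minimizer. The infimum of $F+R$ is zero, but in the variables of Lemma 1, $F=R=0$ would force $m=\mathrm{Id}$. By Theorem 1, every model within a small $\varepsilon$ of the infimum has
$$\operatorname{Lip}(\psi)\ge c\,\varepsilon^{-(n+1)/(2(n-1))}.$$

A second consequence concerns the use of the learned forward model to interpret the reconstruction.

**Corollary 2.** *In the setting of Theorem 2, let $n\ge3$ and $L\to\infty$.*

1. *If $\operatorname{Lip}(\psi_L)\le L$ and $\sqrt{F(\varphi_L)}=o(1/L)$, then $\psi_L\to\mathrm{Id}$ in $L^2(p_X)$.*
2. *For every admissible $g$, there are models with $\operatorname{Lip}(\psi_L)\le L$ and $\sqrt{F(\varphi_L)}\le CL^{-1}\log^5L$ such that $\psi_L\to g$ in $L^2(p_Y)$.*

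*Proof.* The first claim follows from
$$\|\psi(x)-x\|=\|\psi(x)-\psi(\varphi(x))\|\le L\|\varphi(x)-x\|.\tag{6}$$
For the second, take $r$ as in Corollary 1 and $h=r\log^3L$. Then $\ell^{n+2}(r/h)^{n-1}\le(\log L)^{5-2n}\to0$. ∎

Estimate (6) and the scale $o(1/L)$ are those of the local approximation property in [2, 4]. Corollary 2 shows that this scale is sharp up to logarithms. Just above it, the forward error no longer identifies the reconstruction. For instance, $g$ may be the posterior mean of a different regular prior, or the map $y\mapsto y+y_0$ that inserts a fixed artifact $y_0$.

### 4.3 The Plane and Non-Injective Operators

In the plane, crossings cannot be removed by a small perturbation. For rotation-invariant problems, we can avoid them by using rays as tubes.

**Proposition 1.** *Let $n=2$ and $A=\mathrm{Id}$, and let the prior be regular and rotation invariant. Then $cL^{-2/3}\le\mathcal E(L)\le CL^{-2/3}$ for large $L$.*

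*Proof.* Only the upper bound remains to be shown. By symmetry, $m(se^{i\omega})=\mu(s)e^{i\omega}$ with $\mu(0)=0$ and $K^{-1}\le\mu'\le K$. Apply Lemma 2 with $h=2\pi/M$ for a large integer $M$, with $r=h^3$ and $\gamma=h^2$, and with $\nu$ uniform on $[0,2\pi]$. Define
$$\psi(se^{i\omega})=\big[\theta(\omega)s+(1-\theta(\omega))\mu(s)\big]e^{i\chi(\omega)} .$$
The bracket has $s$-derivative in $[K^{-1},K]$. So $\psi$ is a homeomorphism, smooth away from the origin, with $\operatorname{Lip}(\psi)\le C/r$.

Outside a fraction $\gamma$ of the angles, $\|\varphi(x)-x\|\le Ch\|x\|$. Outside a fraction $Cr/h$ of the angles, $\|\psi(y)-m(y)\|\le Ch\|y\|$. For all angles, the same bounds hold without the factor $h$. Since the angles of $x$ and $y$ are uniform and independent of their norms, $F+R\le C(h^2+r/h)\le Ch^2$. Choose $h^{-3}$ comparable to a small multiple of $L$. ∎

If $A$ has a kernel, the data $z^\delta$ lie in a proper subspace. The forward pass can then mark a signal by moving it slightly off that subspace.

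**Proposition 2.** *If $A$ is not injective, every model with $\operatorname{Lip}(\psi)\le L$ has $F\ge cL^{-2}$. If the prior is regular and $L$ is large, some smooth diffeomorphism with $\operatorname{Lip}(\psi)\le L$ has $F\le CL^{-2}$ and $R=0$.*

*Proof.* Let $e\in\ker A$ be a unit vector and $\Delta=\varphi-A^*A$. Then
$$\|\Delta(x+e)-\Delta(x)\|=\|\varphi(x+e)-\varphi(x)\|\ge1/L.$$
Square this and integrate over the unit ball. Since $p_X$ is bounded below on $B(0,2)$, the lower bound follows.

For the construction, use Lemma 1 and write $m=(m_1,m_2)$. By regularity, $m$ is Lipschitz and $m_1$ is strongly monotone. So $b=m_2\circ m_1^{-1}$ is smooth and Lipschitz. Let $\langle w\rangle=(1+\|w\|^2)^{1/2}$ and $\varepsilon,\gamma\in(0,1)$. On $\mathbb R^{n-k}$, choose:

- a smooth $\theta$ with values in $[0,1]$, supported in $B(0,1)$, with $\theta(0)=1$;
- a smooth radial diffeomorphism $\chi$ with $\|\mathrm D\chi\|\le3$ that maps $B(0,1)$ into $B(0,\gamma)$ and is the identity outside $B(0,2)$.

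Define
$$\sigma=\frac v{\varepsilon\langle w\rangle},\qquad\xi=w+\theta(\sigma)(m_1(w)-w),\qquad\psi(w,v)=\big(\xi,\ b(\xi)+\langle\xi\rangle\chi(\sigma)\big).$$
Each step of $(w,v)\mapsto(w,\sigma)\mapsto(\xi,\sigma)\mapsto\psi$ is a diffeomorphism. For the middle step, this holds because $w\mapsto\xi$ is strongly monotone, uniformly in $\sigma$. Since $\psi(w,0)=m(w)$, we have $R=0$.

For $\|\sigma\|\ge2$, the map is $\psi=(w,b(w)+v/\varepsilon)$. For $\|\sigma\|\le2$, we have $\|\mathrm D\sigma\|\le3/(\varepsilon\langle w\rangle)$ and $\|m_1(w)-w\|+\langle\xi\rangle\le C\langle w\rangle$. Hence $\operatorname{Lip}(\psi)\le C/\varepsilon$, uniformly in $\gamma$.

Finally, let $(w,v)=\varphi(x)$, so that $\xi=x_1$. Strong monotonicity gives $\langle w\rangle\le C\langle x_1\rangle$. From $\|\sigma\|\le2+\|\chi(\sigma)\|$ we then get $\|v\|\le C\varepsilon\langle x\rangle$. Moreover, $w=x_1$ unless $\|x_2-b(x_1)\|\le\gamma\langle x_1\rangle$. As $\gamma\to0$, this event decreases to a graph, which has probability zero. By dominated convergence, $F\le C\varepsilon^2$ for small $\gamma$. Take $\varepsilon=C/L$. ∎

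### 4.4 Bounds with Dimension-Independent Constants

The constants in Theorem 2 grow quickly with $n$, so it says little about images and moderate $L$. In high dimension, we can instead reserve a few coordinates for the mark. This also controls the Lipschitz constant of the forward pass.

**Theorem 3.** *Let $A=\mathrm{Id}$. The following holds with an absolute constant $C$.*

1. *If $n\ge2$, (1) holds and $L\ge CK$, then some smooth diffeomorphism satisfies*
$$\operatorname{Lip}(\psi)\le L,\qquad\operatorname{Lip}(\varphi)\le CK^2L,\qquad F+R\le C\delta^2\Big(\frac n{L^2}+\log n\Big).$$
2. *For every $n\ge8$ there is a regular prior with $K=9$ for which $\operatorname{Lip}(\psi)\le L$ implies $R+L^2F\ge n\delta^2/32$.*

*Hence, for $9C\le L\le\sqrt{n/\log n}$, the largest value of $\mathcal E(L)$ over priors with $K=9$ is of order $n\delta^2/L^2$.*

*Proof.* By scaling, let $\delta=1$. All constants in this proof are absolute.

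**Part 1.** Let $k=\lceil32\log n\rceil$ and $s(y)=m(y)-y=-\mathbb E(\eta\mid y)$. If $k\ge n$, the identity has $F=0$ and $R\le n\le k$, and we are done. Otherwise write $y=(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$ and $s=(s_u,s_w)$. Fix the following smooth maps:

- an increasing diffeomorphism $\chi_0$ of $\mathbb R$ with $\chi_0(t+1)=\chi_0(t)+1$ and $\chi_0(\pm\frac18)=\pm\frac7{16}$;
- a $1$-periodic $b_0:\mathbb R\to[0,1]$, equal to $0$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac14,\frac34]$;
- a function $\theta_0:\mathbb R\to[0,1]$, equal to $0$ below $\frac14$ and to $1$ above $\frac38$;
- a radial map $\pi$ of $\mathbb R^{n-k}$, equal to the identity on $B(0,\sqrt n)$, with $\|\pi\|\le2\sqrt n$ and $0\preceq\mathrm D\pi\preceq I$.

For an offset $a\in[0,1]^k$ and $h=C_1\sqrt{n/k}\,/L$, define
$$\chi(u)_i=h\big(\chi_0(u_i/h-a_i)+a_i\big),\qquad\theta(u)=\theta_0\Big(\frac1k\sum_{i=1}^kb_0(u_i/h-a_i)\Big),$$
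$$\psi(u,w)=\big(\chi(u),\ w+\theta(u)\,\pi(s_w(u,w))\big).$$

We have $\|\mathrm Ds\|\le K$ and $\|\nabla\theta\|\le C/(h\sqrt k)$. Therefore $\|\mathrm D\psi\|\le CK+CL/C_1$, which is at most $L$ when $C_1$ and $L/K$ are large enough.

The Jacobian of $\psi$ is block triangular, with diagonal blocks $\mathrm D\chi$ and $I+QH$. Here $Q=\theta\,\mathrm D\pi$ and $H=\mathrm D_ws_w$ are symmetric, with $0\preceq Q\preceq I$ and $H\succeq(K^{-1}-1)I$. Hence $I+Q^{1/2}HQ^{1/2}\succeq K^{-1}I$, and
$$(I+QH)^{-1}=I-Q^{1/2}\big(I+Q^{1/2}HQ^{1/2}\big)^{-1}Q^{1/2}H$$
has norm at most $1+K^2$. It follows that $\|(\mathrm D\psi)^{-1}\|\le CK^2L$. By Hadamard's theorem, a smooth map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. This proves both Lipschitz bounds.

Now draw $a$ uniformly. For fixed $u$, the $k$ summands in $\theta(u)$ are independent, lie in $[0,1]$, and have mean at least $\frac12$. The summands in $\theta(\chi^{-1}(u))$ are $b_0(\chi_0^{-1}(u_i/h-a_i))$. They are independent and have mean at most $\frac18$. Hoeffding's inequality gives
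$$\mathbb P_a\big(\theta(u)\ne1\big)\le e^{-k/32}\le\tfrac1n,\qquad\mathbb P_a\big(\theta(\chi^{-1}(u))\ne0\big)\le\tfrac1n .$$
Using $\|\chi-\mathrm{Id}\|^2\le kh^2$ and $\|\pi\|^2\le4n$, we obtain
$$\mathbb E_aF\le kh^2+4,\qquad\mathbb E_aR\le2kh^2+2\,\mathbb E\|s_u\|^2+8+2\,\mathbb E\|s_w-\pi(s_w)\|^2 .$$
By Jensen's inequality, $\mathbb E\|s_u\|^2\le k$ and
$$\mathbb E\|s_w-\pi(s_w)\|^2\le\mathbb E(\|\eta\|-\sqrt n)_+^2\le\tfrac1n\mathbb E(\|\eta\|^2-n)^2=2 .$$
Since $kh^2=C_1^2n/L^2$, some offset $a$ gives the claimed bound.

**Part 2.** Let $x\mid V\sim\mathcal N(0,VI)$ with $V$ uniform on $[1,3]$. Put $\lambda=1/(V+1)\in[\frac14,\frac12]$. Its posterior density is proportional to $\lambda^{n/2-2}e^{-\lambda\|y\|^2/2}$, and
$$m(y)=\big(1-\mathbb E(\lambda\mid y)\big)y,\qquad\mathrm Dm(y)=\big(1-\mathbb E(\lambda\mid y)\big)I+\operatorname{Var}(\lambda\mid y)\,yy^T .$$
For $n\ge8$, the posterior log-density of $\lambda$ has second derivative at most $-n$. By the Brascamp–Lieb inequality, $\operatorname{Var}(\lambda\mid y)\le1/n$.

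If $\|y\|^2\ge8n$, the first derivative of the log-density is at most $-\|y\|^2/4$. Then $\lambda-\frac14$ is stochastically dominated by an exponential variable with rate $\|y\|^2/4$, so $\operatorname{Var}(\lambda\mid y)\le32/\|y\|^4$. In all cases $\operatorname{Var}(\lambda\mid y)\|y\|^2\le8$, and therefore $\frac12I\preceq\mathrm Dm\preceq9I$.

Both $p_X$ and $p_Y$ dominate $p_0=\frac12\int_2^3\mathcal N(\cdot\,;0,vI)\,\mathrm dv$. Using (6) and $\|m(y)-y\|\ge\|y\|/4$, we conclude that
$$2R+2L^2F\ge\int\|m(y)-y\|^2p_0(y)\,\mathrm dy\ge\frac n{16}.\qquad∎$$

## 5 A Closed-Form Example

We compare the results with the four training strategies in [1]. Let $A=\mathrm{Id}$ and $x\sim\mathcal N(0,I)$, and set both the noise level and the regularization weight to $1$. Then $m(y)=y/2$. The model $\varphi=\lambda\,\mathrm{Id}$ has
$$F=n(\lambda-1)^2,\qquad R=2n\big(\lambda^{-1}-\tfrac12\big)^2 .$$
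The optimality conditions in [1] are solved by models of this form. For the log-determinant loss, the condition reads $\lambda=1+1/\lambda$.

| Training strategy | $\lambda$ | $F/n$ | $R/n$ |
|---|---|---|---|
| Approximation | $1$ | $0$ | $0.5$ |
| Log-determinant | $(1+\sqrt5)/2$ | $0.382$ | $0.028$ |
| Divergence or reconstruction | $2$ | $1$ | $0$ |

Each strategy leaves a total excess above $0.4n$. Theorem 3 achieves $C(n/L^2+\log n)$, with both Lipschitz constants of order at most $L$.

A gap of order $n$ remains for every monotone model, such as the gradient of a convex function or a single invertible residual block. To see this, let $y\sim\mathcal N(0,2I)$ and $x'=y/\sqrt2$, so that $x'$ has the prior law. Write
$$\varphi(x')-x'=\big(1-\tfrac1{\sqrt2}\big)a,\qquad\psi(y)-\tfrac y2=\big(\tfrac1{\sqrt2}-\tfrac12\big)b .$$
Monotonicity gives $\langle x'-\psi(y),\varphi(x')-y\rangle\ge0$, which is equivalent to $\langle y-a,y-b\rangle\le0$. Hence
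$$\|a\|^2+\|b\|^2-\|y\|^2=\|y-a-b\|^2-2\langle y-a,y-b\rangle\ge0 .$$
Taking expectations, $F+R\ge2n\big(\tfrac1{\sqrt2}-\tfrac12\big)^2>0.08n$. In this example, approaching both optima requires a non-monotone model.

## Conclusion

For regular priors in dimension at least two, the compromise between forward accuracy and reconstruction quality studied in [1] can be made arbitrarily small at the expense of stability. We determined the exponent of this trade-off for injective operators in every dimension $n\ge3$ and for all non-injective operators. We also found its worst-case order for high-dimensional denoising.

The constructions work by treating the network's own outputs differently from measured data. An accurate forward pass is therefore informative about the reconstruction only together with a bound on the inverse. Corollary 2 locates the threshold at forward accuracy $1/L$, up to logarithms.

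Several questions remain open. For general planar problems, our bounds leave the exponent between $1/3$ and $2/3$. We do not know whether the logarithm in Corollary 1 is needed, or whether its rate persists when $\operatorname{Lip}(\varphi)\le L$ is imposed as well. Finally, our results describe which models exist. They do not show whether gradient-based training finds models that mark their outputs.
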